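# Slice matching can stall for exponentially many steps in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterative slice-matching scheme in $\mathbb R^n$, with step size one and Haar-distributed bases, as $n\to\infty$. The source is the standard Gaussian. The target is a fixed, compactly supported, low-dimensional signal of size $\sqrt n$ plus isotropic Gaussian noise. We associate with the target an explicit matrix that does not depend on $n$. If its spectral radius is below one, then with high probability the Wasserstein distance to the target stays within any prescribed fraction of its initial value for exponentially many steps. If it is above one, the iterates move away from the Gaussian state within $O(\log n)$ steps, in a mean-square sense. The first case occurs for equally weighted Gaussian mixtures centered at the vertices of a regular simplex, when the number of components is large and the noise level is below a sharp threshold $s_*\approx0.244$. We prove a parallel dichotomy for the sorting algorithm between two independent Gaussian samples of fixed size $N$, where exponential stalling holds for $N\ge5$ and fails for $2\le N\le4$.

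## 1. Introduction

Slice matching, introduced by Pitié, Kokaram and Dahyot [15], transports one probability measure towards another by solving one-dimensional problems along the vectors of a random basis. Each step is cheap in any dimension, which is the main reason for using it in place of optimal transport. Whether the whole scheme is cheap depends on the number of steps it needs.

Li and Moosmüller [13] analyzed a single step. They showed that it matches the mean and second moment of the target and that it recovers shifts and scalings exactly. They also asked how far slice-matching maps can serve as substitutes for optimal transport maps.

Convergence of the iteration is known for the standard Gaussian target [15, 3], and for decreasing step sizes under compactness and critical-point assumptions [14]. Rates for Gaussian targets are given in [5, 18]. On the negative side, Draxler et al. [10] showed that the number of steps grows at least linearly with the dimension. Choi and Seo [4] constructed a planar target for which the deterministic sliced-Wasserstein flow has a stable spurious critical point.

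In this paper we show that, for natural smooth targets in high dimensions, exponentially many steps achieve essentially nothing beyond the shift and scaling done by the first one.

### 1.1. Slice-matching maps

For $\theta\in S^{n-1}$, let $\sigma^\theta$ be the image of $\sigma$ under $x\mapsto x\cdot\theta$. For $P=[\theta_1,\dots,\theta_n]\in O(n)$, the slice-matching map is

$$T_{\sigma,\mu;P}(x)=\sum_{i=1}^nT_{\sigma^{\theta_i}}^{\mu^{\theta_i}}(x\cdot\theta_i)\,\theta_i ,$$

where $T_{\sigma^\theta}^{\mu^\theta}$ is the increasing map from $\sigma^\theta$ to $\mu^\theta$. We consider the scheme

$$\sigma_{k+1}=(T_{\sigma_k,\mu;P_k})_\sharp\sigma_k,\qquad P_0,P_1,\dots\ \text{i.i.d. Haar distributed on }O(n).\tag{1.1}$$

The source is $\sigma_0=\gamma_n=\mathcal N(0,I_n)$. To define the target, fix $d\ge1$, $s\in(0,1)$, and a compactly supported, centered probability measure $\nu$ on $\mathbb R^d$ with second moment $1-s^2$. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^n$ and put

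$$\mu=\mu_n=\int\mathcal N(\sqrt n\,y,\ s^2I_n)\,d\nu(y).\tag{1.2}$$

This target has a smooth positive density, and it has the same mean and second moment as $\gamma_n$. The normalization is harmless, because slice matching is invariant under shifts and scalings of the source and equivariant under those of the target [13, Section 4].

### 1.2. Main contributions

In (2.5) we define a $(d+1)\times(d+1)$ matrix $\mathcal M$ from $\nu$ and $s$ by a Gaussian integral. Let $r$ be its spectral radius. Let $\Pi$ be the projection onto $\mathbb R^d$, and set

$$\mathcal V(\sigma)=\int\Big(\frac{(|x|^2-n)^2}{n}+|\Pi x|^2\Big)\,d\sigma(x).$$

The source has $\mathcal V(\gamma_n)=d+2$, while the target has $\mathcal V(\mu_n)\ge(1-s^2)n$.

**Theorem 1.1** (Trapping and escape; consequences of Theorem 4.2). *Run (1.1) from $\gamma_n$ to the target (1.2). Let $\eta\in(0,1)$ and let $n$ be large.*

1. *If $r<1$, there is $c=c(\nu,s,\eta)>0$ such that, with probability at least $1-e^{-cn}$,*
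$$W_2(\sigma_k,\mu_n)\ge(1-\eta)\,W_2(\sigma_0,\mu_n)\qquad\text{for all }k\le e^{cn}.$$
2. *If $r>1$, then $\mathbb E\,\mathcal V(\sigma_k)\ge n^{1-\eta}$ for some $k\le C\log n$.*

Both cases occur among the simplest mixture models. Let $s_*\approx0.244$ be the solution in $(0,1)$ of $s^2=e^{-3(1-s^2)}$.

**Theorem 1.2** (Gaussian mixtures; consequence of Proposition 5.1). *Let $\nu$ be uniform on the $N=d+1$ vertices of a regular simplex of circumradius $\sqrt{1-s^2}$. For $s\ne s_*$ and $N\ge N_0(s)$, we have $r<1$ if $s<s_*$, and $r>1$ if $s>s_*$.*

Thus it is the well-separated mixtures that defeat the scheme. The same phenomenon appears in the particle version, which is implemented by sorting.

**Theorem 1.3** (Point clouds; informal version of Theorem 6.1). *Run the sorting version of (1.1) between two independent samples of $N$ points from $\gamma_n$, with $N$ fixed and $n$ large. If $N\ge5$, then with high probability the two centered clouds stay almost orthogonal for $e^{cn}$ steps. If $2\le N\le4$, their mean-square overlap grows from order $1/n$ to $n^{-\eta}$ within $O(\log n)$ steps, for any fixed $\eta>0$.*

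The stalling is not caused by a lack of information in the slices. The sliced-Wasserstein distance $SW_2(\gamma_n,\mu_n)$ converges to a positive constant, so a single random slice distinguishes the source from the target.

The mechanism is the following. Each step applies a nonlinear function to every coordinate. The linear part of that function can amplify a small correlation with the signal. The nonlinear part scatters the points into new directions, and this damps the correlation because the second moment is fixed. The matrix $\mathcal M$ records the balance between these two effects.

Following norms and inner products through random layers is familiar from the mean-field theory of deep networks [16] and of batch normalization [6]. The fact that small inner products lead to Gaussian slices goes back to Sudakov [17] and to Diaconis and Freedman [9]. Here the nonlinearity depends on the whole current measure. The main work is to show that this dependence has no first-order effect, and to keep that estimate for exponentially many steps. The cancellation comes from the moment-matching identities of [13].

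Our results concern step size one and Haar bases. We do not claim convergence when $r>1$, nor permanent non-convergence when $r<1$. The case $r=1$ is not treated, and the constants are not optim%ized.

### 1.3. Structure of the paper

Section 2 collects background and defines $\mathcal M$. Section 3 linearizes one step of the scheme, and Section 4 iterates that estimate. Gaussian mixtures are treated in Section 5 and point clouds in Section 6. Section 7 concludes. Two technical lemmas are proved in Appendix A.

## 2. Preliminaries

We write $u$ for the uniform measure on $S^{n-1}$, and $\phi,\Phi$ for the standard normal density and distribution function. The letter $Z$ denotes a standard normal variable. Constants $c,C>0$ may change from line to line and may depend on $\nu$ and $s$, but never on $n$.

If $\sigma$ is absolutely continuous and $\sigma^+=(T_{\sigma,\mu;P})_\sharp\sigma$, then by [13, Section 3.2]

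$$\int x\,d\sigma^+=\int x\,d\mu=0,\qquad\int|x|^2\,d\sigma^+=\int|x|^2\,d\mu=n.\tag{2.1}$$

In the coordinates given by $P$ we have $\sigma\ll\bigotimes_i\sigma^{\theta_i}$, and hence $\sigma^+\ll\bigotimes_i\mu^{\theta_i}$. So all iterates are absolutely continuous.

### 2.1. Averages over a random basis

We use an inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey [2]. If $[\theta_1,\dots,\theta_n]$ is Haar distributed and $\varphi_i\ge0$ are measurable, then

$$\mathbb E\prod_{i=1}^n\varphi_i(\theta_i)\le\prod_{i=1}^n\Big(\int\varphi_i^2\,du\Big)^{1/2}.$$

It is stated there for $SO(n)$, and it extends to $O(n)$ by changing the sign of one column. It gives concentration without any regularity assumption.

**Lemma 2.1.** *Let $f:S^{n-1}\to\mathbb R^m$ satisfy $\int e^{|f|/A}\,du\le2$. There is $C=C(A,m)$ such that, for $1\le\ell\le n$,*

$$\mathbb P\Big(\Big|\frac1n\sum_if(\theta_i)-\int f\,du\Big|>C\sqrt{\ell/n}\Big)\le e^{-10\ell}.$$

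*Proof.* Let $f_0$ be a centered component of $f$. For $|t|\le c$ we have $\mathbb Ee^{t\sum_if_0(\theta_i)}\le(\int e^{2tf_0}du)^{n/2}\le e^{Cnt^2}$. Now apply Markov's inequality. ∎

### 2.2. The slices of the target

Let $Y\sim\nu$, with $|Y|\le R$. For $g\in\mathbb R^d$, let $\Psi(g,\cdot)$ be the increasing map from $\gamma_1$ to the law of $Y\cdot g+sZ$, where $Y$ and $Z$ are independent. That is,

$$\mathbb E\,\Phi\Big(\frac{\Psi(g,z)-Y\cdot g}{s}\Big)=\Phi(z).\tag{2.2}$$

Then $\mu^\theta=\Psi(g_\theta,\cdot)_\sharp\gamma_1$, where $g_\theta=\sqrt n\,\Pi\theta$. Under $u$, the vector $g_\theta$ has sub-Gaussian tails, uniformly in $n$.

Monotonicity in (2.2) gives

$$\Psi(0,z)=sz,\qquad|\Psi(g,z)-\Psi(g',z)|\le R\,|g-g'|.\tag{2.3}$$

The derivative of the left side of (2.2) with respect to $\Psi$ is therefore at least $s^{-1}\phi(|z|+2R|g|/s)$. By implicit differentiation, $\Psi$ is smooth and

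$$|\nabla\Psi(g,z)|+|\nabla^2\Psi(g,z)|\le Ce^{C(|g|^2+z^2)}.\tag{2.4}$$

**Definition 2.2.** For independent $g\sim\gamma_d$ and $Z\sim\gamma_1$, let

$$\mathcal M=\mathbb E\left[\begin{pmatrix}\Psi(g,Z)^2-1\\ g\,\Psi(g,Z)\end{pmatrix}\begin{pmatrix}\tfrac12(Z^2-1)& Z\,g^t\end{pmatrix}\right].\tag{2.5}$$

Also let $m(g)=\mathbb E[Z\,\Psi(g,Z)\mid g]$ and $\lambda=\mathbb E\,m(g)^2$.

The normalization of $\nu$ gives

$$\mathbb E[\Psi(g,Z)\mid g]=0,\qquad\mathbb E\,\Psi(g,Z)^2=1.\tag{2.6}$$

Moreover, $\lambda<1$. Indeed, $m(g)^2\le\mathbb E[\Psi(g,Z)^2\mid g]$, with equality only if $\Psi(g,\cdot)$ is linear. By (2.3) this forces $\Psi(g,z)=sz$, hence $Y\cdot g=0$ almost surely. That fails for almost every $g$.

## 3. One step near the Gaussian state

### 3.1. Norms, signals and overlaps

For $x,y\in\mathbb R^n$, put $\bar x=x/\sqrt n$ and

$$a(x)=|\bar x|^2-1,\qquad b(x)=\Pi\bar x,\qquad p(x)=(a(x),b(x)),\qquad q(x,y)=\bar x\cdot\bar y.$$

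Thus $\mathcal V(\sigma)=n\int|p|^2\,d\sigma$. For an absolutely continuous $\sigma$, define the *normal score* of $x$ in direction $\theta$ by

$$Z_x(\theta)=\Phi^{-1}\big(\sigma\{x':x'\cdot\theta\le x\cdot\theta\}\big).$$

For fixed $\theta$ and $x\sim\sigma$, the score is standard normal. The image of $x$ after one step is $x^+=\sum_i\Psi(g_{\theta_i},Z_x(\theta_i))\,\theta_i$. Consequently

$$\big(p(x^+),\,q(x^+,y^+)\big)=\frac1n\sum_{i=1}^nf\big(g_{\theta_i},Z_x(\theta_i),Z_y(\theta_i)\big),\tag{3.1}$$

where

$$f(g,z_1,z_2)=\big(\Psi(g,z_1)^2-1,\ \ g\,\Psi(g,z_1),\ \ \Psi(g,z_1)\Psi(g,z_2)\big).$$

By (2.3), $|f|\le C(1+|g|^2+z_1^2+z_2^2)$. Since $\sum_i|g_{\theta_i}|^2=nd$, Minkowski's inequality in (3.1) gives $\int|\bar x|^8\,d\sigma^+\le C_0$ for every $P$. We take $C_0$ large enough that $\gamma_n$ satisfies this bound too.

**Definition 3.1.** A measure $\sigma$ is *admissible* if it is absolutely continuous, has mean zero and second moment $n$, and satisfies $\int|\bar x|^8\,d\sigma\le C_0$.

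By (2.1), all iterates $\sigma_k$ are admissible.

**Definition 3.2.** A pair $(x,y)$ is *$\delta$-good* if $|p(x)|$, $|p(y)|$ and $|q(x,y)|$ are at most $\delta$. A $\delta$-good pair $(x,y)$ is *$(\delta,\ell)$-regular* for $\sigma$ if both of the following hold:

1. The pairs that are not $\delta$-good have $\sigma\otimes\sigma$-measure at most $3e^{-\ell}$.
2. Each of $x$ and $y$ forms a $\delta$-good pair with all points outside a set of $\sigma$-measure at most $2e^{-\ell}$.

For the rest of this section, $\sigma$ is admissible, $(x,y)$ is $(\delta,\ell)$-regular for $\sigma$, and

$$n^{-1/2}\le\delta\le\delta_*,\qquad\log^3n\le\ell\le n,\tag{3.2}$$

where $\delta_*$ is a sufficiently small constant. We put $L=\log(1/\delta)$. We write $\hat Z_x$ for $Z_x$ clipped to the interval $[-\sqrt{20\ell},\sqrt{20\ell}\,]$.

We realize the random direction as $\theta=G/|G|$ with $G\sim\gamma_n$, and set

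$$S_x=\bar x\cdot G,\qquad g=\Pi G,\qquad w=(g,S_x,S_y),\qquad\zeta_x=\hat Z_x-S_x.$$

The next two lemmas are proved in Appendix A. In both, probabilities refer to $G$, and the statements hold equally for $y$.

**Lemma 3.3.** *For all $t\ge0$, $\ \mathbb P(|\hat Z_x|>t)\le Ce^{-ct^2}$.*

**Lemma 3.4.** *There is an event $\Omega\subset\{|w|\le L,\ |\zeta_x|\le1,\ |\zeta_y|\le1\}$ such that*

$$\mathbb P(\Omega^c)+\big|\mathbb E[\zeta_x\mathbf 1_\Omega\mid w]\big|+\mathbb E[\zeta_x^2\mathbf 1_\Omega\mid w]\le C\delta^2L^C.$$

The point of Lemma 3.4 is that, although $\zeta_x$ can be of size $\delta$, its conditional mean is of size $\delta^2$ up to logarithms.

### 3.2. Linearization

**Proposition 3.5.** *There is $\beta=\beta(\nu,s)\in(0,1)$ such that*

$$\int f\big(g_\theta,\hat Z_x(\theta),\hat Z_y(\theta)\big)\,du(\theta)=\big(\mathcal M\,p(x),\ \lambda\,q(x,y)\big)+O(\delta^{1+\beta}).$$

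*Proof.* Let $L_1=\sqrt{c_1L}$. By (2.4), we can choose $c_1>0$ so small that the first and second derivatives of $f$ are $O(\delta^{-1/4})$ on the ball of radius $2L_1+2$.

*Step 1: replacing $g_\theta$ by $g$.* We have $g=\varrho\,g_\theta$, where $\varrho=|G|/\sqrt n$ is independent of $\theta$. Since $\mathbb E\varrho^2=1$,

$$2\,|\mathbb E(\varrho-1)|=\mathbb E(\varrho-1)^2\le 2/n.$$

Consider the event $B=\{|g_\theta|+|\hat Z_x|+|\hat Z_y|\le L_1\}$, which depends only on $\theta$. On $B$ we expand to second order in $\varrho$. The remainder bound remains valid for $\varrho>2$, by the quadratic growth of $f$. The expected error on $B$ is therefore $O(L\delta^{-1/4}/n)$.

Off $B$, by (2.3), the error is at most

$$C|\varrho-1|(1+\varrho)\big(1+|g_\theta|+|\hat Z_x|+|\hat Z_y|\big)^2.$$

By Lemma 3.3 and independence, its expectation over $B^c$ is $O(n^{-1/2}e^{-cL_1^2})$. Since $n^{-1/2}\le\delta$, both errors are $O(\delta^{1+c})$.

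*Step 2: replacing scores by projections.* Let $D=f(g,\hat Z_x,\hat Z_y)-f(w)$. By Lemma 3.3, $\mathbb E|D|^4\le C$. Hölder's inequality and Lemma 3.4 give $\mathbb E[|D|\mathbf 1_{\Omega^c}]\le C\delta^{3/2}L^C$.

On $\Omega\cap\{|w|\le L_1\}$ we expand to second order in $(\zeta_x,\zeta_y)$ and condition on $w$. By Lemma 3.4, the contribution to $\mathbb ED$ is $O(\delta^{7/4}L^C)$.

On $\Omega\cap\{|w|>L_1\}$ the derivatives of $\Psi$ may be large, so we use monotonicity instead. There

$$|D|\le CL\big(|\Psi(g,\hat Z_x)-\Psi(g,S_x)|+|\Psi(g,\hat Z_y)-\Psi(g,S_y)|\big).$$

Chebyshev's inequality and Lemma 3.4 give, with $A=C\delta L^C$,

$$\mathbb E\big[|\Psi(g,\hat Z_x)-\Psi(g,S_x)|\mathbf 1_\Omega\ \big|\ w\big]\le\int_{-L-1}^{L+1}\min\Big\{1,\frac{A^2}{(z-S_x)^2}\Big\}\,\partial_z\Psi(g,z)\,dz.$$

The vector $w$ is Gaussian with covariance $I+O(\delta)$, so its density is at most $Ce^{-L_1^2/4}$ on $\{|w|>L_1\}$. We now integrate over $|w|\le L$. The integral in $S_x$ gives at most $4A$. The integral in $z$ then gives at most $CL$, by (2.3), and the remaining variables give $CL^{d+1}$. The total is $O(\delta^{1+c_1/4}L^C)$. The term with $y$ is treated in the same way. Hence $\mathbb ED=O(\delta^{1+c})$.

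*Step 3: computing $\mathbb Ef(w)$.* Up to an error $O(\delta^2)$ in $L^2(\gamma_{d+2})$, the density of $w$ with respect to $\gamma_{d+2}$ at $(g,z_1,z_2)$ is

$$1+\tfrac12a(x)(z_1^2-1)+z_1\,b(x)\cdot g+\tfrac12a(y)(z_2^2-1)+z_2\,b(y)\cdot g+q(x,y)\,z_1z_2.$$

The first two components of $f$ do not depend on $z_2$ and have mean zero by (2.6). They integrate to $\mathcal Mp(x)$. For the last component, (2.6) removes every term except the one containing $z_1z_2$, which gives $\lambda q(x,y)$. ∎

## 4. Trapping and escape

Let $F_k$ be the composition of the first $k$ slice-matching maps, so that $\sigma_k=(F_k)_\sharp\gamma_n$. At each step a small set of pairs behaves atypically. To reach exponential times, we must ensure that the sizes of these sets add up instead of multiplying. We do this by keeping track of them in the source space.

**Proposition 4.1.** *Let $\|\cdot\|\ge|\cdot|$ be a norm on $\mathbb R^{1+d}$, and let $\varkappa\ge\max\{\|\mathcal M\|,\lambda\}$. There is $C_1\ge1$ such that the following holds for large $n$. Let $\log^3n\le\ell\le n$ and $K\le e^\ell$, and let $\delta_0,\dots,\delta_K\le\delta_*$ satisfy*

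$$\delta_0\ge C_1\sqrt{\ell/n},\qquad\delta_{k+1}\ge\varkappa\,\delta_k+C_1\delta_k^{1+\beta}+C_1\sqrt{\ell/n}.\tag{4.1}$$

*Then there are a random time $\tau$ with $\mathbb P(\tau\le K)\le e^{-\ell}$ and sets $\mathcal R_k\subset\mathbb R^n$ with these properties. The set $\mathcal R_k$ and the event $\{k<\tau\}$ are determined by $P_0,\dots,P_{k-1}$. If $k\le K$ and $k<\tau$, then $\gamma_n(\mathcal R_k^c)\le e^{-\ell}$, and for every $x\in\mathcal R_k$ the point $F_k(x)$ belongs to a $(\delta_k,\ell)$-regular pair for $\sigma_k$.*

*Proof.* Say that $(x,y)$ *fails at time $k$* if one of $\|p(F_kx)\|$, $\|p(F_ky)\|$, $|q(F_kx,F_ky)|$ exceeds $\delta_k$. We construct increasing symmetric sets $\mathcal K_k$ of discarded pairs.

Let $\mathcal K_0$ consist of the pairs that fail at time $0$. For $C_1$ large, Bernstein's inequality gives $\gamma_n^{\otimes2}(\mathcal K_0)\le e^{-5\ell}$. Given $\mathcal K_k$, put

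$$\mathcal R_k=\big\{x:\ \gamma_n\{y:(x,y)\in\mathcal K_k\}\le e^{-\ell}\big\},\qquad\mathcal A_k=(\mathcal R_k\times\mathcal R_k)\setminus\mathcal K_k.$$

Let $\tau$ be the first $k$ with $\gamma_n^{\otimes2}(\mathcal K_k)>e^{-2\ell}$. For $k<\tau$, we obtain $\mathcal K_{k+1}$ by adding to $\mathcal K_k$ the pairs of $\mathcal A_k$ that fail at time $k+1$. From time $\tau$ on, the sets are kept fixed. The sets $\mathcal A_k$ decrease, so for $k\le\tau$ no pair of $\mathcal A_k$ fails at time $k$.

Let $k<\tau$. Markov's inequality gives $\gamma_n(\mathcal R_k^c)\le e^{-\ell}$. Hence $\gamma_n^{\otimes2}(\mathcal A_k^c)\le3e^{-\ell}$, and $\gamma_n\{y:(x,y)\notin\mathcal A_k\}\le2e^{-\ell}$ for $x\in\mathcal R_k$. So $(F_kx,F_ky)$ is $(\delta_k,\ell)$-regular for every $(x,y)\in\mathcal A_k$.

It remains to bound $\tau$. Condition on $P_0,\dots,P_{k-1}$, with $k<\tau$, and fix a pair in $\mathcal A_k$. By Lemma 3.3, Lemma 2.1 applies to the average (3.1) with clipped scores. By Proposition 3.5 and (4.1), the clipped averages for both orderings of the pair satisfy the bounds required at time $k+1$, except with probability $2e^{-10\ell}$.

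For every value of $P_k$, the set of points with some clipped score has measure at most $2n\Phi(-\sqrt{20\ell})\le2ne^{-10\ell}$. The expected increase of $\gamma_n^{\otimes2}(\mathcal K_k)$ is therefore at most $(4n+2)e^{-10\ell}\le e^{-5\ell}$. Markov's inequality now gives

$$\mathbb P(\tau\le K)\le(K+1)\,e^{-5\ell}e^{2\ell}\le e^{-\ell}.\qquad∎$$

**Theorem 4.2.** *Run (1.1) from $\gamma_n$ to the target (1.2), and let $r$ be the spectral radius of $\mathcal M$.*

1. *Suppose $r<1$. There are $c,C>0$ such that, for large $n$ and $\log^3n\le\ell\le cn$, with probability at least $1-e^{-\ell}$,*
$$\mathcal V(\sigma_k)\le C\ell\quad\text{and}\quad W_2^2(\sigma_k,\mu_n)\ge2(1-s)n-C\sqrt{n\ell}\qquad\text{for all }k\le e^\ell.$$
*For comparison, $W_2^2(\sigma_0,\mu_n)\le2(1-s)n$.*
2. *Suppose $r>1$, and let $\eta\in(0,1)$. For large $n$ there is $K\le\frac{\log n}{2\log r}$ with $\mathbb E\,\mathcal V(\sigma_K)\ge n^{1-\eta}$.*

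*Proof.* (1) Choose a norm with $\|\mathcal M\|<1$, and take $\varkappa<1$. If $C_2$ is large and $c$ is then chosen small, the constant sequence $\delta_k=C_2\sqrt{\ell/n}$ satisfies (4.1). Take $K=\lfloor e^\ell\rfloor$. On $\{\tau>K\}$ we have $|p|\le\delta_k$ outside a set of $\sigma_k$-measure $e^{-\ell}$. Since $\int|p|^4\,d\sigma_k\le C$,

$$\mathcal V(\sigma_k)\le n\big(\delta_k^2+Ce^{-\ell/2}\big)\le C\ell.$$

Let $(X,X')$ be any coupling of $\sigma_k$ and $\mu_n$. Splitting the inner product along $\mathbb R^d$ and its orthogonal complement gives

$$\mathbb E\,X\cdot X'\le\sqrt{n\,\mathcal V(\sigma_k)}+sn.$$

Both second moments equal $n$, so the lower bound on $W_2^2$ follows. The upper bound at time $0$ comes from the coupling $(X,\sqrt n\,Y+sX)$ with $X\sim\gamma_n$ independent of $Y$.

(2) Put $\varepsilon=\beta\eta/24$, and choose a norm with $\|\mathcal M\|\le\varkappa:=r^{1+\varepsilon}$. The exponent $\beta$ does not depend on this choice. Let $K$ be the largest integer with $r^K\le n^{1/2-\eta/3}$, and set

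$$\ell=\log^3n,\qquad\delta_k=n^{-1/2+\varepsilon}\,r^{(1+2\varepsilon)k}.$$

For $k\le K$ we have $\delta_k\le r^kn^{-1/2+2\varepsilon}\le n^{-\eta/4}$. So (4.1) holds for large $n$.

Let $v\in\mathbb C^{1+d}$ be a left eigenvector of $\mathcal M$ whose eigenvalue has modulus $r$. Define

$$B_k=\Big(\mathbb E\int|v\cdot p|^2\,d\sigma_k\Big)^{1/2}.$$

Under $\gamma_n$, the vector $p$ has covariance $n^{-1}\operatorname{diag}(2,I_d)$. Hence $B_0\ge cn^{-1/2}$.

We claim that

$$B_{k+1}\ge rB_k-C\delta_k^{1+\beta}\qquad(k<K).\tag{4.2}$$

To prove this, first clip the scores in (3.1), and then restrict to the set $\{k<\tau,\ x\in\mathcal R_k\}$. Next take the expectation over $P_k$, which does not increase the $L^2$ norm. By Proposition 3.5, the result is $v\cdot\mathcal Mp(F_kx)+O(\delta_k^{1+\beta})$ on that set. The clipping and the restriction affect a set of probability at most $Ce^{-\ell}$, and all fourth moments are bounded. They therefore cost at most $Ce^{-\ell/4}\le C\delta_k^2$. This proves (4.2).

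Summing (4.2) gives

$$r^{-K}B_K\ge cn^{-1/2}-CK\,n^{-1/2+2\varepsilon-\beta\eta/4}\ge\tfrac c2\,n^{-1/2}.$$

Thus $\mathbb E\,\mathcal V(\sigma_K)\ge cr^{2K}\ge n^{1-\eta}$ for large $n$. ∎

Theorem 1.1 follows by taking $\ell$ to be a small multiple of $n$ in part (1).

**Remark 4.3.** For fixed $d$ and $R$, the matrix $\mathcal M$ depends continuously on $s$ and on $\nu$ in the weak topology. This follows from (2.2), (2.3) and dominated convergence. Trapping is therefore an open condition within the class (1.2), and it does not rely on any symmetry of the target.

## 5. Gaussian mixtures

Let $N=d+1$ and $\alpha=1-s^2$. Let $v_1,\dots,v_N\in\mathbb R^d$ be unit vectors with $v_l\cdot v_{l'}=-1/d$ for $l\ne l'$. We consider the target

$$\mu_n=\frac1N\sum_{l=1}^N\mathcal N\big(\sqrt{\alpha n}\,v_l,\ s^2I_n\big).$$

**Proposition 5.1.** *For this target, $\mathcal M=\operatorname{diag}(\rho,\kappa I_d)$ with $|\rho|<1$ and $\kappa\ge0$. For fixed $s\in(0,1)$,*

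$$\lim_{d\to\infty}d\,(\kappa-1)=\tfrac12\big(3(1-s^2)+\log s^2\big).$$

The function $t\mapsto3(1-t)+\log t$ is strictly concave and vanishes at $s_*^2$ and at $1$. The limit is therefore negative for $s<s_*$ and positive for $s_*<s<1$. This gives Theorem 1.2.

*Proof.* The function $\Psi(\cdot,z)$ is invariant under the symmetry group of the simplex. This group acts irreducibly on $\mathbb R^d$ and fixes no nonzero vector. So $\mathcal M$ has the stated form, with

$$\rho=\tfrac12\operatorname{Cov}\big(\Psi(g,Z)^2,Z^2\big),\qquad\kappa=\tfrac1d\,\mathbb E\big[|g|^2m(g)\big]\ge0.$$

Since $|Y|^2=\alpha$, the variable $\Psi(g,Z)$ is standard normal. By Cauchy–Schwarz, $|\rho|\le1$. Equality would make $\Psi(g,Z)^2$ a function of $Z$ alone. This is impossible, because $\mathbb E[\Psi(g,Z)^2\mid g]=\alpha|g|^2/d+s^2$ is not constant.

Let $\Delta=\Psi(g,Z)-Z$ and $W(g)^2=\mathbb E[\Delta^2\mid g]$. Thus $W(g)$ is the Wasserstein distance between the slice and $\gamma_1$. We have $2m(g)=1+s^2+\alpha|g|^2/d-W(g)^2$, and $\mathbb E|g|^4=d(d+2)$. Hence

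$$d\,(\kappa-1)=\alpha-\tfrac12\,\mathbb E\big[|g|^2W(g)^2\big].$$

Now $W(g)^2\le4+2|g|^2/d$, and $|g|^2/d$ concentrates exponentially at $1$. It therefore suffices to show that

$$d\,\mathbb E\,W(g)^2\longrightarrow\sum_{j\ge2}\frac{\alpha^j}{j}=-\log s^2-\alpha.\tag{5.1}$$

Let $h_j$ be the orthonormal Hermite polynomials. The density of the slice with respect to $\gamma_1$ is

$$\varphi=1+\sum_{j\ge2}c_jh_j,\qquad c_j=\frac{\alpha^{j/2}}{N}\sum_{l}h_j(v_l\cdot g).$$

We have $\mathbb Ec_j^2=\alpha^j\big(1+d(-1/d)^j\big)/N$. Thus $d\,\mathbb Ec_j^2\to\alpha^j$ and $d\,\mathbb Ec_j^2\le2\alpha^j$. Gaussian hypercontractivity gives $d^2\,\mathbb Ec_j^4\le C_j$, so each $dc_j^2$ is uniformly integrable as $d\to\infty$.

*Lower bound in (5.1).* Fix $J$, and work on the event $\max_{j\le4J}|c_j|\le\varepsilon\le1$, whose probability tends to one. On this event, the first $4J$ moments of the slice are bounded. Taylor's formula and Hölder's inequality give, for $2\le j\le J$,

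$$c_j=\mathbb E\big[h_j(Z+\Delta)-h_j(Z)\mid g\big]=\sqrt j\ \mathbb E\big[h_{j-1}(Z)\,\Delta\mid g\big]+O_J(W^{3/2}).$$

By Bessel's inequality, $\big(\sum_{j=2}^Jc_j^2/j\big)^{1/2}\le W+C_JW^{3/2}$. The left side is $O_J(\varepsilon)$, so

$$W^2\ge(1-C_J\sqrt\varepsilon)\sum_{j=2}^Jc_j^2/j.$$

Take expectations, and let $d\to\infty$, then $\varepsilon\to0$, then $J\to\infty$.

*Upper bound in (5.1).* We use the interpolation argument from optimal matching [1, 12]. Put $U=\sum_{j\ge2}c_jh_{j-1}/\sqrt j$, so that $(U\phi)'=-(\varphi-1)\phi$. For $\varepsilon>0$, let $\vartheta(t)=1-(1-t)^{1+\varepsilon}$. The densities $(1-\vartheta+\vartheta\varphi)\phi$ solve the continuity equation with flux $\vartheta'U\phi$. The Benamou–Brenier formula gives

$$W^2\le\int U^2\,\omega(\varphi)\,d\gamma_1,\qquad\omega(y)=\int_0^1\frac{\vartheta'(t)^2}{1-\vartheta(t)+\vartheta(t)y}\,dt.$$

The function $\omega$ is bounded and continuous on $[0,\infty)$, and $\omega(1)=(1+\varepsilon)^2/(1+2\varepsilon)$.

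Under the joint law of $(g,Z)$, we have $\varphi\to1$ in $L^2$. Moreover, $dU^2$ is uniformly integrable. Indeed, the partial sums of $\sqrt d\,U$ have bounded fourth moments, and the tails are uniformly small in $L^2$. Hence

$$\limsup_{d\to\infty}\ d\,\mathbb EW^2\le\omega(1)\sum_{j\ge2}\alpha^j/j.$$

Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 5.2.** When $\kappa>1$, the eigenvector in the proof of Theorem 4.2(2) has first coordinate zero. For these mixtures, the proof therefore gives $\mathbb E\int|\Pi x|^2\,d\sigma_K\ge n^{1-\eta}$. The growth takes place in the span of the cluster centers.

## 6. Point clouds

Let $x_1,\dots,x_N,y_1,\dots,y_N$ be independent samples from $\gamma_n$. One step of the sorting algorithm acts as follows. For each $\theta_i$, it replaces the list $(x_j\cdot\theta_i)_j$ by the list $(y_j\cdot\theta_i)_j$, arranged in the same order. Ties have probability zero.

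The step is invariant under shifts of the source and equivariant under shifts of the target, so we center both clouds. Let $\mathsf X_k$ and $\mathsf Y$ be the $N\times n$ matrices whose rows are the centered points. Their columns lie in $H=(1,\dots,1)^\perp$. On $H$ we define

$$\mathsf A_k=\tfrac1n\mathsf X_k\mathsf X_k^t,\qquad\mathsf O_k=\tfrac1n\mathsf X_k\mathsf Y^t,\qquad\mathsf B=\tfrac1n\mathsf Y\mathsf Y^t.$$

Initially $\mathbb E\|\mathsf O_0\|_F^2=(N-1)^2/n$. If the two clouds coincide, then $\|\mathsf O_k\|_F^2=\|\mathsf B\|_F^2\approx N-1$. In this section constants may depend on $N$.

**Theorem 6.1.** *Fix $N\ge2$ and let $n$ be large.*

1. *Suppose $N\ge5$ and $\log^3n\le\ell\le cn$. With probability at least $1-e^{-\ell}$, we have $\|\mathsf O_k\|_F\le C\sqrt{\ell/n}$ for all $k\le e^\ell$. On the same event, the squared Wasserstein distance between the two empirical measures stays above $2(1-1/N)n-C\sqrt{n\ell}$.*
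2. *Suppose $N\le4$ and $\eta\in(0,1)$. Then $\mathbb E\|\mathsf O_K\|_F^2\ge n^{-\eta}$ for some $K\le C\log n$.*

Let $m_{j:N}$ be the mean of the $j$-th order statistic of $N$ independent standard normals. The threshold is determined by the number

$$\kappa_N=\frac{N}{(N-1)^2}\sum_{j=1}^Nm_{j:N}^2 .$$

**Lemma 6.2.** *We have $\kappa_N>1$ for $2\le N\le4$, and $\kappa_N<1$ for $N\ge5$.*

*Proof.* The means are known in closed form for $N\le5$; see [7]. They give $\kappa_2=4/\pi$, $\kappa_3=27/(8\pi)$ and $\kappa_4=1.020\ldots$. With $t=\frac6\pi\arcsin\frac13$, we have

$$m_{5:5}=\frac{5(1+t)}{4\sqrt\pi},\qquad m_{4:5}=\frac{5(1-t)}{2\sqrt\pi},$$

so $\kappa_5=0.9984\ldots$.

Put $V_N=N-\sum_jm_{j:N}^2$. Then $\kappa_N<1$ if and only if $V_N+1/N>2$. It suffices to show that $V_N+1/N$ increases for $N\ge3$.

The quantity $N^{-1}\sum_jm_{j:N}^2$ is the quadratic form of the Bernstein–Durrmeyer operator of degree $N-1$, evaluated at $\Phi^{-1}\in L^2(0,1)$. By [8], the $j$-th Legendre polynomial is an eigenfunction of this operator with eigenvalue $\pi_j(1/N)$, where

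$$\pi_j(x)=\prod_{i=1}^j\frac{(1-ix)_+}{1+ix}.$$

Let $l_j$ be the coefficients of $\Phi^{-1}$ in the orthonormal Legendre basis. Then $\sum_{j\ge1}l_j^2=1$, $\ l_1^2=3/\pi$, and

$$V_N=\sum_{j\ge1}l_j^2\,N\big(1-\pi_j(1/N)\big).$$

Each $\pi_j$ is convex, being a product of nonnegative, nonincreasing convex functions, and $\pi_j(0)=1$. So each term of the sum is nondecreasing in $N$. The first term alone gives, for $N\ge3$,

$$V_{N+1}-V_N\ge\frac{6}{\pi(N+1)(N+2)}>\frac1{N(N+1)}.\qquad∎$$

*Proof of Theorem 6.1.* For $\xi,\chi\in H$, let $\xi^+$ be the rearrangement of $\chi$ in the order of $\xi$. Put $F(\xi,\chi)=(\xi^+\xi^{+t},\ \xi^+\chi^t)$. Then

$$(\mathsf A_{k+1},\mathsf O_{k+1})=\frac1n\sum_iF(\mathsf X_k\theta_i,\mathsf Y\theta_i).$$

The function $F$ is positively homogeneous of degree two. Hence the conditional mean of this average is exactly $\int F\,d\mathcal N(0,\Gamma_k)$, where

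$$\Gamma_k=\begin{pmatrix}\mathsf A_k&\mathsf O_k\\ \mathsf O_k^t&\mathsf B\end{pmatrix}.$$

Suppose $\|\Gamma_k-I\|_F\le\delta$ with $\delta$ small. We expand the Gaussian density at $\Gamma=I$, as in Step 3 of Proposition 3.5.

Under $\mathcal N(0,I)$, the vector $\xi^+$ is standard Gaussian on $H$, and $\mathbb E[\xi^+\mid\chi]=0$. Given $(\xi,\xi^+)$, the vector $\chi$ is a uniform permutation of $\xi^+$. Its conditional mean is therefore zero, and its conditional covariance is $|\xi^+|^2I/(N-1)$. These facts remove all first-order terms except the following, where $\mathbb E_k$ denotes the conditional mean:

$$\mathbb E_k\mathsf A_{k+1}=I+\mathcal T(\mathsf A_k-I)+O(\|\mathsf B-I\|_F+\delta^2),$$

$$\mathbb E_k\mathsf O_{k+1}=\frac{\mathbb E\big[|\xi^+|^2\,\xi^+\xi^t\big]}{N-1}\,\mathsf O_k+O(\delta^2).$$

Here $\mathcal T$ acts on symmetric operators by

$$\langle E_1,\mathcal TE_2\rangle=\tfrac12\operatorname{Cov}\big(\xi^{+t}E_1\xi^+,\ \xi^tE_2\xi\big).$$

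By Cauchy–Schwarz, $\|\mathcal T\|\le1$. Equality would make a nonzero quadratic form in $\xi^+$ a function of $\xi$. This is impossible, because $|\xi^+|$ is nonconstant and independent of $(\xi,\xi^+/|\xi^+|)$. So $\|\mathcal T\|<1$.

By permutation symmetry, the matrix multiplying $\mathsf O_k$ is scalar. We have $\xi\cdot\xi^+=\sum_j\xi_{(j)}\chi_{(j)}$. Also $\mathbb E[|\chi|^2\chi_{(j)}]=Nm_{j:N}$, because $\mathbb E|\chi|^3=N\,\mathbb E|\chi|$. Taking the trace shows that the scalar is $\kappa_N$.

Since $|F|\le C|\chi|^2$, Lemma 2.1 shows that each step deviates from its conditional mean by $O(\sqrt{\ell/n})$, except with probability $e^{-10\ell}$, provided $\mathsf B$ is bounded. Bernstein's inequality gives $\|\Gamma_0-I\|_F=O(\sqrt{\ell/n})$, except with probability $e^{-5\ell}$.

Take $\varkappa=\max\{\|\mathcal T\|,\kappa_N\}$ and $\beta=1$. For any sequence of small $\delta_k$ satisfying (4.1), a union bound now gives

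$$\max\big\{\|\mathsf A_k-I\|_F,\ \|\mathsf O_k\|_F\big\}\le\delta_k\qquad\text{for all }k\le K\le e^\ell,$$

with probability at least $1-e^{-\ell}$.

If $N\ge5$, then $\varkappa<1$, and we take $\delta_k=C_2\sqrt{\ell/n}$. All centered points then have squared norm $(1-1/N)n+O(\sqrt{n\ell})$, and all inner products between the two clouds are $O(\sqrt{n\ell})$. This proves (1).

If $N\le4$, choose $\ell$, $K$ and $\delta_k$ as in the proof of Theorem 4.2(2), with $r=\kappa_N$. The fourth moments of $\mathsf O_k$ are bounded, because $\operatorname{tr}\mathsf A_k=\operatorname{tr}\mathsf B$ for $k\ge1$. By Jensen's inequality, $B_k=(\mathbb E\|\mathsf O_k\|_F^2)^{1/2}$ satisfies (4.2), and $B_0=(N-1)/\sqrt n$. The same summation proves (2). ∎

## 7. Conclusion

One step of slice matching removes shifts and scalings. We have shown that, with unit steps and random bases in high dimensions, exponentially many further steps can leave the Wasserstein distance essentially unchanged. This happens from a standard Gaussian source to a well-separated Gaussian mixture with many components, and between two Gaussian samples of five points. In both settings, a computation that does not involve the ambient dimension determines whether the initial state traps the iteration.

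Two questions remain open. The first is whether the scheme reaches the target in polynomial time when $r>1$. The second is how small the step size must be to remove the trap when $r<1$.

## Appendix A. Proofs for Section 3

Recall that $\Phi(Z_x)=\sigma\{x':S_{x'}\le S_x\}$. Replacing $G$ by $-G$ changes the signs of both $Z_x$ and $w$.

### A.1. Proof of Lemma 3.3

Let $1\le h\le\sqrt\ell$, and define

$$M=M(G)=\sigma\{x':\ |p(x')|\le\delta,\ S_{x'}>h\}.$$

For $\delta_*$ small we have $\mathbb EM\ge ce^{-0.501h^2}$. If $(x',x'')$ is $\delta$-good, then

$$\mathbb P(S_{x'}>h,\ S_{x''}>h)\le\mathbb P(S_{x'}+S_{x''}>2h)\le e^{-h^2/(1+2\delta)}.$$

Hence $\mathbb EM^2\le e^{-0.999h^2}+3e^{-\ell}\le4e^{-0.999h^2}$. By the Paley–Zygmund inequality, the set $A=\{G:M(G)\ge\mathbb EM/2\}$ satisfies $\gamma_n(A)\ge ce^{-0.003h^2}$.

We use Gaussian concentration in the form $\gamma_n(A)\,\gamma_n\{\operatorname{dist}(\cdot,A)\ge t\}\le e^{-t^2/4}$; see [11]. It gives

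$$\mathbb P\big(\operatorname{dist}(G,A)\ge h/4\big)\le Ce^{-h^2/100}.$$

All points counted in $M$ have $|\bar x'|\le2$. So $\operatorname{dist}(G,A)<h/4$ implies

$$\sigma\{x':S_{x'}>h/2\}\ge ce^{-0.501h^2}.$$

Also, $S_x\le h/2$ except with probability $e^{-h^2/10}$. When both events occur, we get $1-\Phi(Z_x)\ge ce^{-0.501h^2}$. This forces $Z_x\le2h$ once $h$ exceeds an absolute constant. Therefore

$$\mathbb P(Z_x>2h)\le Ce^{-h^2/100}\qquad\text{for }0\le h\le\sqrt\ell.$$

For $t\le\sqrt{20\ell}$, apply this with $h=t/5$. For larger $t$, the clipped score cannot exceed $t$. The lower tail follows by symmetry. ∎

### A.2. Proof of Lemma 3.4

Fix $w$ with $|w|\le L$, and put $t=S_x$. Define the relative rank error

$$e_x=\frac{\Phi(Z_x)-\Phi(t)}{\Phi(-|t|)}.$$

We first show that

$$\big|\mathbb E[e_x\mid w]\big|+\mathbb E[e_x^2\mid w]\le C\delta^2L^C.\tag{A.1}$$

By symmetry we may assume $t\le0$.

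Call $(x',x'')$ *typical* if all six pairs among $x,y,x',x''$ are $\delta$-good. By regularity, the other $(x',x'')$ have $\sigma\otimes\sigma$-measure at most $11e^{-\ell}$.

For a typical pair, the Gaussian vector $(w,S_{x'},S_{x''})$ has covariance $I+O(\delta)$. Put

$$\mathsf m(x')=b(x')\cdot g+q(x',x)S_x+q(x',y)S_y.$$

Given $w$, the vector $(S_{x'},S_{x''})$ has mean $(\mathsf m(x'),\mathsf m(x''))+O(\delta^2L)$ and covariance

$$I+\begin{pmatrix}a(x')&q(x',x'')\\ q(x',x'')&a(x'')\end{pmatrix}+O(\delta^2).$$

Its density with respect to $\gamma_2$ at $z=(z_1,z_2)$ is therefore $1+\Lambda+\mathcal E$, where

$$\Lambda=\mathsf m(x')z_1+\mathsf m(x'')z_2+\tfrac12a(x')(z_1^2-1)+\tfrac12a(x'')(z_2^2-1)+q(x',x'')z_1z_2$$

and

$$|\mathcal E|\le C\delta^2L^2(1+|z|^2)^2e^{C\delta L(1+|z|^2)}.$$

Since $-L\le t\le0$ and $\delta L^3\le1$, we have

$$\int_{-\infty}^t(1+z^2)^2e^{C\delta Lz^2}\phi(z)\,dz\le CL^4\,\Phi(t).$$

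So $\mathcal E$ contributes $O(\delta^2L^C)\Phi(t)$ to the probability of $\{z_1\le t\}$. It contributes $O(\delta^2L^C)\Phi(t)^2$ to the probability of $\{z_1\le t,\ z_2\le t\}$.

We now use moment matching. Since $\sigma$ has mean zero and second moment $n$, every coefficient of $\Lambda$ has integral zero under $\sigma\otimes\sigma$. The $L^2$ norms of these coefficients are $O(L)$. Their integrals over the typical pairs are therefore $O(Le^{-\ell/2})$. Integrating over $(x',x'')$, we obtain

$$\mathbb E\big[\Phi(Z_x)^j\mid w\big]=\Phi(t)^j\big(1+O(\delta^2L^C)\big)+O(Le^{-\ell/2}),\qquad j=1,2.$$

By (3.2), $\ell\ge8L^3$, so $Le^{-\ell/2}\le\delta^2\Phi(-L)^2$. The last error term is thus absorbed in the preceding one. This proves (A.1), and the same bound holds for $e_y$.

It remains to pass from ranks to scores. The first two derivatives of $\Phi^{-1}$ at $v\in(0,1)$ are bounded by $C/\min(v,1-v)$ and $C/\min(v,1-v)^2$, respectively. Hence there is an absolute constant $c_0\in(0,\frac12]$ such that $|e_x|\le c_0$ implies

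$$|Z_x-t|\le1,\qquad Z_x-t=\frac{\Phi(-|t|)}{\phi(t)}\,e_x+O(e_x^2).$$

The coefficient of $e_x$ is bounded. No clipping occurs in this case, because $L+1\le\sqrt{20\ell}$.

Let $\Omega=\{|w|\le L,\ |e_x|\le c_0,\ |e_y|\le c_0\}$. On $\{|w|\le L\}$ we have

$$(1+|e_x|)\,\mathbf 1_{\Omega^c}\le C(e_x^2+e_y^2).$$

Also $\mathbb P(|w|>L)\le Ce^{-L^2/4}\le C\delta^2$. The three bounds of Lemma 3.4 now follow from (A.1). ∎
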